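# Lazier than Lazy-CFR: how many nodes must be touched for near-optimal regret in extensive games

Claude

*Autonomous unpublished manuscript*

## Abstract

On a balanced tree with $|\mathcal I|$ information sets, Lazy-CFR attains near-optimal regret while touching $O(\sqrt{|\mathcal I|})$ nodes per round. We study how far this number can be reduced. Against an adaptive adversary, every randomized algorithm that touches $k$ nodes per round has regret $\Omega(\min\{T,\sqrt{|\mathcal I|T/k}\})$ after $T$ rounds, even if changing its strategy is free. So Lazy-CFR is optimal up to logarithmic factors. Against an oblivious adversary, the square root can be removed. For every $\delta>0$ and every sufficiently large constant branching factor, **one** touch per round on average gives regret within a factor $O(|\mathcal I|^{\delta}\log^3T)$ of the optimum under full information. The total cost of learning is therefore about $|\mathcal I|$ in the first case and about $\sqrt{|\mathcal I|}$ in the second, although the two adversaries are essentially equally strong when touches are free.

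## 1 Introduction

Large extensive games with imperfect information are usually solved by regret minimization, most often by counterfactual regret minimization (CFR) (Zinkevich et al., 2007). The cost of such a method is the number of rounds times the number of nodes touched per round. The regret, which governs the first factor, is now well understood. This paper is about the second factor.

Zhou et al. (2018) showed that a full traversal is unnecessary. Suppose that the players alternate and that the tree $\mathcal I$ of information sets (infosets) is a full $A$-ary tree of depth $D$. Their algorithm, Lazy-CFR, touches $O(\sqrt{|\mathcal I|})$ infosets per round and has regret $O(D\sqrt{\xi T\log A})$, where $\xi=\Theta(\sqrt{|\mathcal I|})$. They also constructed an oblivious adversary that nearly matches this regret. That lower bound says nothing about the number of touches.

Later algorithms touch a single trajectory per round, but their regret bound is about $\sqrt{|\mathcal I|T}$ (Bai et al., 2022; Fiegel et al., 2023). Both kinds of guarantee lie on the curve
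$$
(\text{touches per round})\times(\text{regret})^2\approx|\mathcal I|\,T .
$$

In this paper, we prove that this curve is optimal against adaptive adversaries and far from optimal against oblivious ones. The table omits logarithmic factors and powers of $D$. In its last row, $A$ is a sufficiently large constant depending on $\delta$.

| Result | Touches per round | Regret | Adversary |
|---|---|---|---|
| Lazy-CFR | $\sqrt{\lvert\mathcal I\rvert}$ | $\sqrt{\xi T}$ | adaptive |
| Trajectory algorithms | $D$ | $\sqrt{\lvert\mathcal I\rvert T}$ | adaptive |
| **Every algorithm** (Thm 3) | $k$ | at least $\min\{T,\sqrt{\lvert\mathcal I\rvert T/k}\}$ | adaptive |
| **Alg. 1**, thinned (Thm 2) | $1$ | $\lvert\mathcal I\rvert^{\delta}\sqrt{\xi T}$ | oblivious |

For example, let $T=|\mathcal I|^{0.6}$, with $A$ a large constant and the depth growing. One touch per round gives regret $o(T)$ against every oblivious adversary. An adaptive adversary forces regret $\Omega(T)$ even with $|\mathcal I|^{0.4}$ touches per round.

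The gap has a simple source. A pure strategy uses only about $\sqrt{|\mathcal I|}$ infosets. Against an oblivious adversary, our algorithm cheaply estimates what each action is worth and learns to play below only a few of them. An adaptive adversary can spoil whichever part of the tree has been learned, which forces the learner to learn a constant fraction of the whole tree.

The improvement is asymptotic, and it does not accelerate self-play, where the opponent is adaptive. For small $A$, such as $A=2$, we settle the adaptive rate but leave the oblivious rate open.

Sec. 2 defines the model and states the main theorem. Sec. 3 constructs the value estimates, and Sec. 4 uses them in the algorithm. Sec. 5 gives the lower bounds, and Sec. 6 discusses related work. The longer proofs are in the appendices.

## 2 Notations and preliminaries

We write $\log$ for $\log_2$ and $x^+$ for $\max\{x,0\}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

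### 2.1 Extensive games

We take the view of one player, the *learner*, whose tree satisfies Assumption 1 of Zhou et al. Fix $A\ge2$ and $d\ge1$.

- An *opponent node* of height $h\ge1$ has $A$ children, which are decision nodes of height $h$.
- A *decision node* of height $h$ has $A$ children, which are opponent nodes of height $h-1$.
- Opponent nodes of height $0$ are leaves. The root is an opponent node of height $d$.

Thus $D=2d$ and $|\mathcal I|=\Theta(A^{2d})$. A pure strategy of the learner can reach $\xi=A+\dots+A^d\le 2A^d$ decision nodes. We assume $T\ge A^d$ and put
$$
J=\lceil\log A\rceil,\qquad L=\lceil\log T\rceil .
$$

### 2.2 Regret minimization with a budget of touches

In round $t$ the learner chooses a strategy $\sigma_t$. Simultaneously, the adversary chooses a behavioral strategy $y_t$ for the opponent and a reward $u_t(z)\in[0,1]$ for each leaf $z$. Let $u_t(\sigma)$ be the expected reward of $\sigma$ against $y_t$. The regret is
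$$
R_T=\max_\sigma\sum_{t=1}^Tu_t(\sigma)-\sum_{t=1}^Tu_t(\sigma_t).
$$
An *oblivious* adversary fixes all its choices in advance, possibly at random. An *adaptive* adversary may use $\sigma_1,\dots,\sigma_{t-1}$ in round $t$.

**Definition 1 (Touches).** After committing to $\sigma_t$, the learner may touch nodes, one after another. Touching an internal opponent node reveals $y_t$ at that node. Touching a leaf $z$ reveals $u_t(z)$. There is no other feedback. The learner has *budget* $k>0$ if its expected total number of touches is always at most $kT$.

Let $R^{\rm ad}$ and $R^{\rm ob}$ be the minimax expected regrets with budget $k$ against the two classes of adversaries.

**Theorem 1.** *Let $F(w)=\min\big\{T,\sqrt{A^dT\max\{1,w/k\}}\big\}$. For all $A\ge2$, $d\ge1$, $T\ge A^d$ and $k>0$,*
$$
c\,F(A^d)\le R^{\rm ad}\le C\sqrt{\log A}\;F(A^d),
$$
$$
c\,F(A)\le R^{\rm ob}\le (C\log A)^{2d}(\log T)^3\,F(A).
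$$

The upper bounds are Lem 1 and Thm 2, and the lower bounds are Thm 3. Once $C\log A\le A^\delta$, we have $(C\log A)^{2d}\le|\mathcal I|^\delta$ at every depth. This gives the last row of the table.

### 2.3 Hedge and Lazy-CFR

Consider Hedge with $M$ experts and rewards in $[0,1]$. When tuned for $N$ rounds, its regret is at most $\sqrt{(N/2)\ln M}$ after every round $n\le N$. With a decreasing learning rate, its regret is at most $C\sqrt{n\log M}$ for all $n$ (Cesa-Bianchi and Lugosi, 2006, Thms 2.2 and 2.3).

Call a round *pure* if $y_t$ is pure. In such a round, Lazy-CFR updates exactly the decision nodes that $y_t$ allows the learner to reach. This takes at most $2A^d$ touches. Standard sampling arguments extend the method to any budget.

**Lemma 1.** $R^{\rm ad}\le C\sqrt{\log A}\,F(A^d)$.

*Proof.* In each round, with probability $r=\min\{1,k/(2A^d)\}$, sample a pure strategy from $y_t$ on demand and perform this update with Hedge.

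The regret against a pure strategy $x$ is the sum of the counterfactual regrets at the decision nodes that $x$ can reach (Zhou et al., 2018, Sec. 2.3). At its $\ell$-th move there are $A^\ell$ such nodes, and each sampled round reaches one of them. By Cauchy–Schwarz, the regret on any $n$ sampled rounds is at most
$$
C\sum_{\ell=1}^d\sqrt{A^\ell n\log A}\le C\sqrt{A^dn\log A}.
$$

For fixed $x$, the true regret minus $1/r$ times the sampled regret is a martingale. Its increments have size at most $2/r$ and conditional variance at most $1/r$. There are at most $A^{2A^d}$ inequivalent pure strategies. Freedman's inequality, a union bound and $\mathbb En=rT$ give
$$
\mathbb ER_T\le C\sqrt{A^dT\log A/r}+CA^d\log A/r .
$$
If $A^d\log A/r\le T$, the first term dominates. Otherwise use $R_T\le T$. ∎

## 3 Value sketches

In this section and the next, we fix a sequence of pure rounds. Mixed opponents are treated at the end of Appendix C.

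For a node $v$ and a sequence of rounds, let $V_v$ be the best total reward of a fixed strategy when play starts at $v$. At a decision node, $V_v$ is the maximum of the children's values. At an opponent node, it is the sum of the children's values, each computed on the rounds in which the opponent moves to that child. The value is subadditive when a sequence is cut into pieces.

A *sketch* at $v$ accepts insertions of rounds and maintains a number $S$, initially zero. It is defined recursively, and its components use independent randomness.

- **Leaf.** Touch the leaf and add its reward to $S$.

- **Decision node.** Let $m=2J+1$. Keep sketches $S_{a,1},\dots,S_{a,m}$ for each child $a$. For each insertion, draw $i$ uniformly from $\{1,\dots,m\}$ and insert the round into $S_{a,i}$ for every $a$. Set $S=\max_a\operatorname{median}_i(mS_{a,i})$.

- **Internal opponent node.** For each child $b$, keep sketches $S_{b,0},\dots,S_{b,J}$. Also draw, once, a level $\ell_b\in\{0,\dots,J\}$ with $\Pr(\ell_b\ge j)=2^{-j}$. For each insertion, touch $v$ to find the opponent's move $b$. For each $j\le\ell_b$, insert the round into $S_{b,j}$ with probability $q_j=2^{j-J}/(J+1)$. Set
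$$
S=\sum_b\Big[\frac{S_{b,0}}{q_0}+\sum_{j=1}^{\ell_b}2^j\Big(\frac{S_{b,j}}{q_j}-\frac{S_{b,j-1}}{q_{j-1}}\Big)\Big].
$$

The last formula is a multilevel Monte Carlo estimator. All children are estimated crudely, and a few are estimated accurately to correct the total bias. An opponent node passes on at most $1/A$ insertions in expectation, which cancels the $A$-fold branching at the next decision node.

*Feeding at rate $r$* means inserting each round an independent $\mathrm{Poisson}(r)$ number of times.

**Lemma 2.** *Let $\gamma=152J^2\sqrt A$, and let $v$ be an opponent node of height $h$. One insertion makes at most $h+1$ touches in expectation. If $n$ rounds are fed at any rate $r>0$, then*
$$
\mathbb E\,(S/r-V_v)^2\le\gamma^{2h}\,n/r .
$$

The proof is in Appendix B. We also use a standard property of medians. Take an odd number $m$ of independent estimates of $V$, each with mean squared error at most $\rho^2$. Chebyshev's inequality and a union bound over majorities give
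$$
\Pr\big(|\text{median}-V|>x\rho\big)\le(2/x)^m\qquad(x\ge1).\tag{1}
$$

## 4 The algorithm and regret upper bound

Knowing the value of an action does not tell us how to play after it. Learning that for every action would multiply the cost by $A$ at each height. We will instead start learners below only a few actions.

**Definition 2.** A $(\Gamma,K)$*-learner* at $v$ is a randomized algorithm that plays pure strategies in the subtree of $v$. On every fixed sequence of $n\le T$ pure rounds, its regret satisfies $\mathbb E R_n^+\le\Gamma\sqrt n$, and it makes at most $K$ touches in expectation in each round.

### 4.1 Thinning

To *thin* a learner at rate $r\in(0,1]$, show it each round independently with probability $r$, and keep its strategy unchanged otherwise. This is a lazy update with random segments.

**Lemma 3.** *Thinning a $(\Gamma,K)$-learner at rate $r$ gives a $((\Gamma+1)/\sqrt r,\ rK)$-learner.*

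*Proof.* The bound on touches is immediate. Let $x^*$ be optimal for the $n$ rounds, let $\delta_t=u_t(x^*)-u_t(\sigma_t)$, and let $\chi_t$ indicate that round $t$ is shown. Then
$$
R_n=\frac1r\sum_t\chi_t\delta_t+\sum_t\Big(1-\frac{\chi_t}{r}\Big)\delta_t .
$$
The sum $\sum_t\chi_t\delta_t$ is at most the regret on the rounds shown. By conditioning on the $\chi_t$ and Jensen's inequality, its positive part has expectation at most $\Gamma\sqrt{rn}$. The second sum is a martingale of variance at most $n/r$. ∎

### 4.2 One stage

Fix a decision node of height $h$ and a block of $N\le T$ rounds. Suppose that each child has a $(\Gamma,K)$-learner. Let $V_a(n)$ be the value of child $a$ on the first $n$ rounds of the block.

For each $a$, feed $4L+1$ independent sketches at rate $1$, and let $\widehat V_a(n)$ be their median after round $n$. Put $\Delta=4\gamma^{h-1}\sqrt N$. By Lem 2 and (1), the event
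$$
\mathcal E=\{\,|\widehat V_a(n)-V_a(n)|\le\Delta\ \text{ for all }a\text{ and }n\le N\,\}
$$
fails with probability at most $AN2^{-4L}\le1/N$.

A *stage* turns a *base learner* at this node into a new learner. It has a step $\lambda$ and a rate $r$ satisfying
$$
\lambda\ge 16(\Gamma+1)\sqrt{N/r},\qquad \lambda\ge8\Delta+4.\tag{2}
$$
Let $B(n)$ be the cumulative reward of the base learner. For $0\le j\le J+1$, the *crossing* $(a,j)$ occurs in the first round $n\ge1$, if any, with
$$
\widehat V_a(n)-B(n)\ge j\lambda .
$$
Draw independent bits $\zeta_{a,j}$ of mean $2^{j-J}$ for $0\le j\le J$. At the end of each round, process its crossings in increasing order of $j$, breaking ties by $a$:

1. If $j\ge1$ and $\zeta_{a,j-1}=1$, *close* the stage and process no further crossings.
2. Otherwise, if $\zeta_{a,j}=1$, open the *trial* $(a,j)$. From the next round on, this trial plays $a$ and then follows a fresh learner for child $a$, thinned at rate $r$.

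Since $\zeta_{a,J}=1$, a crossing $(a,J+1)$ always closes the stage.

Until the stage closes, the new learner follows an expert sampled by Hedge in each round. One expert is the base learner. For each $(a,j)$ with $j\le J$, another expert copies the base learner until trial $(a,j)$ opens and copies that trial afterwards. Once the stage closes, the trials are dropped and the new learner copies the base learner.

The purpose is to obtain one of two outcomes. Either the base learner already has small regret, or a trial earns a lead over it, and that lead is then kept.

**Lemma 4.** *Condition on the estimates and on all random choices of the base learner. Then:*

*(a) The stage opens at most $3$ trials in expectation.*

*(b) There are a random variable $H\ge0$ with $\mathbb EH\le3\sqrt{JN}$ and a failure event of probability at most $1/4$ with the following property. Let $X$ and $X'$ be the regrets of the base learner and the new learner after any round $n\le N$. Then $X'\le X+H$. If $\mathcal E$ holds and the stage does not fail, then also*
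$$
X'\le\max\{(J+2)\lambda,\ X-\lambda/2\}+H .\tag{3}
$$

*Proof.* (a) Under the conditioning, the list of crossings is fixed. Let $O_{a,j}$ be the event that the stage is still open just before crossing $(a,j)$. It depends only on those bits $\zeta_{a',j'}$ for which $(a',j'+1)$ is earlier in the list. So it is independent of $\zeta_{a,j-1}$ and $\zeta_{a,j}$. For $1\le j\le J$,
$$
\Pr(\text{trial }(a,j)\text{ opens})\le2^{j-J}\Pr(O_{a,j})=2\Pr(\text{the stage closes at }(a,j)).
$$
The stage closes at most once, so these probabilities sum to at most $2$. The crossings with $j=0$ contribute at most $A2^{-J}\le1$.

(b) Let $H$ be the largest lead of any expert over the new learner at any time from $0$ to the closing round, or to $N$ if the stage stays open. There are at most $2^{2J+1}$ experts. The bound for Hedge, with Doob's inequality for the sampling error, gives
$$
\mathbb EH\le\sqrt{(N/2)(2J+1)\ln2}+\sqrt N\le3\sqrt{JN}.
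$$
The base learner is an expert and is copied after closing. Hence $X'\le X+H$.

Suppose that the stage closes in round $n_2$ at crossing $(a,j+1)$. Then trial $(a,j)$ was opened in some round $n_1\le n_2$. Let $Y$ be its regret, within the subtree of $a$, on rounds $n_1+1,\dots,n_2$. We say that the stage *fails* if it closes and $Y>\lambda/4$.

The bits $\zeta$ determine $a,j,n_1,n_2$, and they are independent of the trial's own randomness. Given these bits, Lem 3 and (2) yield $\mathbb EY^+\le\lambda/16$. So the stage fails with probability at most $1/4$.

Now assume that $\mathcal E$ holds and the stage does not fail. If it is still open after round $n$, no crossing $(a,J+1)$ has occurred. Then $X\le(J+1)\lambda+\Delta\le(J+2)\lambda$, which gives (3).

Otherwise $n_2\le n$. Put $G=V_a-B$. This function starts at zero and increases by at most $1$ per round. The definition of the crossings gives
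$$
G(n_1)\le j\lambda+\Delta+1,\qquad G(n_2)\ge(j+1)\lambda-\Delta .
$$
By subadditivity, the trial earns at least $V_a(n_2)-V_a(n_1)-Y$. So at time $n_2$, expert $(a,j)$ leads the base learner by at least
$$
G(n_2)-G(n_1)-Y\ge\lambda-2\Delta-1-\lambda/4\ge\lambda/2 .
$$
The new learner is within $H$ of this expert at time $n_2$ and copies the base learner afterwards. Therefore $X'\le X-\lambda/2+H$. ∎

### 4.3 The recursive learner

We apply stages with decreasing steps. A stage with a large step tolerates inaccurate trials, so its trials can be thinned heavily. Because of this, the loss per height is a power of $\log A$ rather than of $\log T$.

Let $\Gamma_h=L^2(C_0J^2\sqrt A)^h$ for a sufficiently large absolute constant $C_0$. Put $g=2(J+2)$ and $r_0=1/(22g)$.

> **Algorithm 1.**
>
> *At a leaf,* do nothing.
>
> *At an internal opponent node,* keep an independent learner for each child. Touch the node, and show the round only to the child that the opponent chose.
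>
> *At a decision node of height $h$,* split the rounds into blocks of lengths $N=1,2,4,\dots$. In each block:
>
> 1. Start fresh estimates $\widehat V_a$, and set $\lambda_0=16(\Gamma_{h-1}+1)\sqrt{N/r_0}+8\Delta+4$.
> 2. Begin with the learner that plays action $1$ everywhere.
> 3. For each *scale* $i=L,L-1,\dots,0$, add $4g(i+1)$ stages with step $\lambda_i=2^i\lambda_0$ and rate $r_i=4^{-i}r_0$. Each stage uses the preceding learner as its base.
> 4. Run all stages simultaneously, and play the strategy of the last one.

**Theorem 2.** *Against every oblivious adversary, Alg. 1 makes $O(Ad^2L^2)$ touches per round in expectation and has expected regret at most $L^2(C\log A)^{2d}\sqrt{A^dT}$. After thinning, it attains the upper bound on $R^{\rm ob}$ in Thm 1 for every budget $k$.*

*Sketch of proof.* By Lem 4, about $g$ stages halve the regret, until it reaches $O(J\lambda_0)$. So a decision node costs a power of $J$ in regret, while an opponent node costs $\sqrt A$. The rates of all trials at a node sum to at most $1$ in expectation, so the number of touches grows only additively with the height. Appendix C gives the full proof.

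## 5 Regret lower bound

One construction serves for both adversaries. Let $\mathcal M$ be a set of $M$ decision nodes of height $1$, chosen in one of two ways:

- **Adaptive case:** all such nodes, so $M=A^{2d-1}$.
- **Oblivious case:** those reachable by one fixed pure strategy, so $M=A^d$.

Write $(I,a)$ for the leaf reached by action $a$ at $I\in\mathcal M$. Let $p_t(v)$ be the probability that $\sigma_t$ reaches $v$ against a uniformly random opponent. Fix $\epsilon\in(0,1/4]$. The adversary has two parts.

1. It hides an independent uniform action $a_I$ at each $I\in\mathcal M$. In every round it plays a fresh uniformly random pure strategy and draws independent Bernoulli rewards. The leaf $(I,a_I)$ has mean $1/2+\epsilon$ while $I$ is *live*. All other means are $1/2$.
2. It retires the nodes that the learner overuses. The node $I$ is live in round $t$ if and only if $\sum_{s<t}p_s(I)<8T/M$.

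We always have $p_s(I)\le A^{-d}$. So when $M=A^d$, no node is ever retired and the adversary is indeed oblivious.

**Theorem 3.** *Every learner with budget $k$ has expected regret at least $c\min\{T,\sqrt{AMT/k}\}$ against this adversary, for a suitable $\epsilon$. This holds even if touches may refer to earlier rounds. Moreover, $R^{\rm ad}\ge cF(A^d)$ and $R^{\rm ob}\ge cF(A)$.*

*Sketch of proof.* Finding $a_I$ takes about $A/\epsilon^2$ touches. Retirement limits the resulting profit to $O(\epsilon T/M)$. A comparator that spreads its play evenly keeps most of the bonus, so the learner has to find a constant fraction of the hidden actions. Appendix D gives the full proof.

For large $T$, it follows that matching Lazy-CFR's regret bound against adaptive adversaries requires
$$
k=\Omega\big(\sqrt{|\mathcal I|}\,/(D^2\log A)\big).
$$
The adversary sees neither the learner's touches nor its current strategy. Its rewards are binary, so they can be replaced by a final move of the opponent. The bound therefore also holds in a fixed game with known payoffs.

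## 6 Related work

With unrestricted touches, the regret bounds of Zhou et al. (2018) have been refined by Farina et al. (2022), Fan et al. (2024) and Soleymani et al. (2026). Sampling variants of CFR go back to Lanctot et al. (2009). Lem 1 is a routine analysis of that kind, and the thinning in Lem 3 is the idea behind label-efficient prediction (Cesa-Bianchi and Lugosi, 2006, Ch. 6).

For trajectory feedback, Bai et al. (2022), Fiegel et al. (2023) and Zhang (2026) obtain regret about $\sqrt{|\mathcal I|T}$, which is optimal on the worst tree. The hard trees of Fiegel et al. are multi-armed bandits, so they do not settle the question for alternating trees or for arbitrary touches. Alg. 1 does not apply to trajectory feedback, because it explores several branches in one round. For a single decision node, the rate $\sqrt{AT\log A/k}$ was obtained by Seldin et al. (2013).

The sketch adapts multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), which Syed and Wang (2023) applied recursively to nested expectations. They assume a simulator that can sample from any history. Our sketch receives one adversarial stream and pays to find out where each round goes.

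The closest precedent for Sec. 4.2 is *A few experts suffice* (2026), which attains near-optimal regret while using few distinct experts. Its subroutine also either gains on a baseline or ensures that no expert is far ahead of it. Our stage is a version of that scheme, and we do not claim the scheme as new. Here it must work with estimated values and with experts that are themselves learners started late, and it must survive recursion to unbounded depth. Exponentially increasing selection probabilities go back to Awerbuch et al. (1996).

The change of measure in Thm 3 follows Auer et al. (2002). Peng and Rubinstein (2023) separate oblivious from adaptive adversaries for memory in the experts problem. Their adversary, like ours, attacks what the learner has played.

## Appendix A: Details of implementation

An unused sketch has value zero, and an unused learner plays action $1$ everywhere. Both can therefore be created on first use. Each decision learner stores a pointer to the trial that it currently follows, if any. Its strategy is never written out, and its actions along a path are found by $O(d)$ look-ups.

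When a decision learner is shown a round, it evaluates the initial learner and each open trial by following one path. This gives the rewards of all experts in all its stages. The remaining work at that node takes $A\cdot\mathrm{poly}(L)$ operations in expectation. By (4) below, at most one decision learner per height is shown each round in expectation. Since $d\le L$, Alg. 1 takes $A\cdot\mathrm{poly}(\log T)$ expected operations per round.

## Appendix B: Proof of Lem 2

**Touches.** At an opponent node, one insertion causes $\sum_{j=0}^J2^{-j}q_j=2^{-J}\le1/A$ insertions into decision sketches in expectation. Each of them causes $A$ insertions at height $h-1$. So the expected cost grows by at most $1$ per height, starting from $1$ at a leaf.

**Error at a leaf.** We use induction on $h$. At a leaf $z$, the estimate $S/r$ is unbiased and has variance $\sum_tu_t(z)^2/r\le n/r$.

**Error at a decision node of height $h$.** Fix $a$. By Poisson splitting, the sketches $S_{a,1},\dots,S_{a,m}$ are independent and are fed at rate $r/m$. So each $mS_{a,i}/r$ estimates $V_a$ with mean squared error at most $\rho^2=m\gamma^{2h-2}n/r$.

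By (1) and $A\le2^m$, the largest error among the $A$ medians exceeds $x\rho$ with probability at most $(4/x)^m\le(4/x)^3$, for $x\ge4$. Hence
$$
\mathbb E(S/r-V)^2\le\rho^2\Big(16+\int_4^\infty2x(4/x)^3\,dx\Big)=48m\gamma^{2h-2}n/r .
$$

**Error at an opponent node of height $h$.** For the analysis, run every $S_{b,j}$, including those with $j>\ell_b$. This leaves $S$ unchanged and makes these sketches independent of the levels.

Let $n_b$ be the number of rounds that go to $b$. Put
$$
Z_{b,j}=\frac{S_{b,j}}{rq_j}-V_b,\qquad \tau_b=48m\gamma^{2h-2}\,2^J(J+1)\,\frac{n_b}{r}.
$$
The sketch $S_{b,j}$ is fed at rate $rq_j$, so $\mathbb EZ_{b,j}^2\le2^{-j}\tau_b$. The total error is $\sum_bU_b$, where
$$
U_b=Z_{b,0}+\sum_{j=1}^J\mathbf 1[\ell_b\ge j]\,2^j(Z_{b,j}-Z_{b,j-1}).
$$
The $U_b$ are independent, since they use disjoint rounds and independent randomness.

Taking expectations telescopes the sum, so $|\mathbb EU_b|=|\mathbb EZ_{b,J}|\le\sqrt{2^{-J}\tau_b}$. The $j$-th summand has $L^2$ norm $2^{j/2}\|Z_{b,j}-Z_{b,j-1}\|_2\le3\sqrt{\tau_b}$. Thus $\|U_b\|_2\le3(J+1)\sqrt{\tau_b}$. By Cauchy–Schwarz and $A\le2^J$,
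$$
\mathbb E\Big(\sum_bU_b\Big)^2\le\Big(\sum_b|\mathbb EU_b|\Big)^2+\sum_b\mathbb EU_b^2\le10(J+1)^2\sum_b\tau_b .
$$
Finally use $2^J\le2A$, $m\le3J$ and $J+1\le2J$. The right side is at most $23040J^4A\,\gamma^{2h-2}n/r\le\gamma^{2h}n/r$. ∎

## Appendix C: Proof of Thm 2

We show by induction that Alg. 1 is a $(\Gamma_h,K_h)$-learner at opponent nodes of height $h$, with $K_h=O(Ah^2L^2)$. Leaves are trivial, with $K_0=0$.

Consider a block of length $N$ at a decision node of height $h$, and fix a round $n\le N$. All stages satisfy (2) with $\Gamma=\Gamma_{h-1}$. Their number is $Q=2g(L+1)(L+2)=O(JL^2)$.

**Stalling.** Say that scale $i$ *stalls* if fewer than $g$ of its stages avoid failure. Split its stages into $2i+2$ consecutive groups of $2g$. Given the estimates and all earlier groups, a group has at most $g/2$ failures in expectation, by Lem 4. So it has more than $g$ failures with probability at most $1/2$. The scale stalls only if this happens in every group. Therefore
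$$
\Pr(\text{scale }i\text{ stalls})\le4^{-i-1}.
$$

**Regret in a block.** Let $X_s$ be the regret after round $n$ of the learner produced by the first $s$ stages. Let $H_s$ be the variable of Lem 4 for stage $s$. Put
$$
\widetilde X_s=X_s-H_1-\dots-H_s,\qquad \theta_i=(J+2)2^i\lambda_0 .
$$
By Lem 4, the sequence $\widetilde X_s$ is nonincreasing. On $\mathcal E$, a stage of scale $i$ that does not fail gives
$$
\widetilde X_s\le\max\{\theta_i,\ \widetilde X_{s-1}-\lambda_i/2\}.
$$
Since $\theta_{i+1}-\theta_i=g\lambda_i/2$, a scale that does not stall improves the bound on $\widetilde X$ from $\theta_{i+1}$ to $\theta_i$.

Initially $X_0\le N\le\theta_{L+1}$. So on $\mathcal E$, we have $\widetilde X_Q\le\theta_0$ if no scale stalls, and $\widetilde X_Q\le\theta_{i+1}$ if $i$ is the largest scale that stalls. Outside $\mathcal E$, the regret is at most $N$. Hence
$$
\mathbb EX_Q^+\le3Q\sqrt{JN}+\theta_0+\sum_{i\ge0}4^{-i-1}\theta_{i+1}+1=3Q\sqrt{JN}+2\theta_0+1 .
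$$
Substituting $\lambda_0$ bounds this by $CJ^2(\Gamma_{h-1}+\gamma^{h-1}+L^2)\sqrt N$, where $C$ does not depend on $C_0$.

**Regret at height $h$.** By subadditivity, the regret at the decision node is at most the sum of the regrets in its blocks. For the blocks that meet the first $n$ rounds, $\sum\sqrt N\le4\sqrt n$.

At an opponent node, the regret is the sum of the children's regrets, and $\sum_b\sqrt{n_b}\le\sqrt{An}$. So the learner there satisfies
$$
\mathbb ER_n^+\le4CJ^2\sqrt A\,(\Gamma_{h-1}+\gamma^{h-1}+L^2)\sqrt n\le\Gamma_h\sqrt n ,
$$
provided that $C_0\ge\max\{12C,152\}$.

**Touches.** By Lem 4(a), the expected sum of the rates of all trials in a block is at most
$$
3\sum_{i\ge0}4g(i+1)4^{-i}r_0=\tfrac{64}{3}\,gr_0\le1.\tag{4}
$$
The opening and closing times of a trial are independent of its own randomness. So the learners inside the trials together make at most $K_{h-1}$ touches per round in expectation.

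The sketches make at most $A(4L+1)h$ touches in expectation. Evaluating the initial learner and the trials takes $h$ touches each, so at most $(3Q+1)h$ in expectation. Adding one touch at the opponent node gives $K_h\le K_{h-1}+O(AhL^2)$. This completes the induction.

**Any budget.** Thin the root learner at rate $\min\{1,k/K_d\}$. By Lem 3, its expected regret is at most
$$
(\Gamma_d+1)\sqrt{T\max\{1,K_d/k\}}\le(C\log A)^{2d}(\log T)^3\sqrt{A^dT\max\{1,A/k\}} .
$$
It is also at most $T$.

**Mixed opponents.** Imagine that a pure strategy is drawn independently from each $y_t$ in advance. The learner simulates this by drawing the move at a node when it first touches that node in the round. The bounds above hold conditionally on the drawn sequence. Drawing preserves the learner's expected reward. By Jensen's inequality, it cannot decrease the expected reward of the best strategy in hindsight. So the bounds hold for the original sequence. ∎

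## Appendix D: The lower bound analysis

Set
$$
q=\frac{72kT}{M},\qquad \epsilon=\min\Big\{\frac14,\ \frac1{864}\sqrt{\frac{AM}{kT}}\Big\},\qquad w=\frac{9T}{M}.
$$
Then $\epsilon\sqrt{2q/A}\le1/72$.

**The comparator.** Since $\sum_{I\in\mathcal M}p_t(I)\le1$, at most $M/8$ nodes are ever retired. There is a strategy that reaches each $I\in\mathcal M$ with probability $1/M$ and plays $a_I$ there. Above height $1$, it plays uniformly in the adaptive case and follows the fixed pure strategy in the oblivious case. Its expected total reward is at least
$$
T/2+7\epsilon T/8.\tag{5}
$$

**The learner.** Let $W(I,a)$ be the sum of $p_t(I,a)$ over the rounds in which $I$ is live, and let $W(I)=\sum_aW(I,a)$. The retirement rule and $T\ge A^d$ give
$$
W(I)\le8T/M+A^{-d}\le w .
$$
Put $U_I=W(I,a_I)-W(I)/A$. Since $\sum_IW(I)\le T$ and $A\ge2$, the learner's expected total reward is
$$
\frac T2+\epsilon\sum_I\mathbb EW(I,a_I)\le\frac T2+\frac{\epsilon T}2+\epsilon\sum_I\mathbb EU_I.\tag{6}
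$$

**Change of measure.** Fix $I$. Let $P$ be the law of the interaction. Let $P_I$ be its law when the bonus at $I$ is removed and all other rules are kept. Under $P_I$, the action $a_I$ is independent of everything that the learner sees or does. So $\mathbb E_{P_I}U_I=0$.

Let $n_I$ be the total number of touches of leaves below $I$. Define the *stopped transcript* to contain:

- all hidden actions, all opponent strategies and the learner's random seed;
- the answers to its touches, up to but excluding the first touch that would take its count below $I$ above $q$.

Whether a node is live is determined by the learner's earlier strategies, and hence by the transcript so far. So the conditional law of the next answer is the same under $P$ and $P_I$, except at the leaf $(I,a_I)$. There the divergence is at most
$$
\mathrm{kl}\big(\tfrac12\,\big\|\,\tfrac12+\epsilon\big)=-\tfrac12\ln(1-4\epsilon^2)\le4\epsilon^2 .
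$$
This also covers touches of earlier rounds, since unread rewards have no influence on the interaction.

Under $P_I$, the stopped transcript contains at most $q/A$ touches of $(I,a_I)$ in expectation. By the chain rule and Pinsker's inequality, its two laws have total variation distance at most $\epsilon\sqrt{2q/A}\le1/72$.

The variable $f=U_I+w/A$ lies in $[0,w]$, and $f\,\mathbf 1[n_I\le q]$ is a function of the stopped transcript. Therefore
$$
\mathbb E_Pf\le\mathbb E_{P_I}f+\frac w{72}+w\,P(n_I>q).
$$
By Markov's inequality and the budget, $\sum_IP(n_I>q)\le kT/q=M/72$. Summing over $I$ gives
$$
\sum_I\mathbb E_PU_I\le\frac{wM}{36}=\frac T4 .
$$
With (5) and (6), the expected regret is at least $\epsilon T/8\ge c\min\{T,\sqrt{AMT/k}\}$.

**Large budgets.** It remains to show a regret of $c\sqrt{A^dT}$ for every $k$. We use the random construction of Zhou et al., with a uniformly random pure opponent and fair Bernoulli rewards. This adversary is oblivious, and every learner earns $T/2$ in expectation.

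Fix a pure strategy above height $1$. At each of the $A^d$ decision nodes $I$ of height $1$ that it can reach, let $Z_I$ be the difference between the total rewards of actions $1$ and $2$. This is a sum of $T$ independent symmetric variables in $\{-1,0,1\}$, with total variance $\nu=T/(2A^d)\ge1/2$. So $\mathbb EZ_I^4\le\nu+3\nu^2\le5\nu^2$, and Hölder's inequality gives $\mathbb E|Z_I|\ge\sqrt{\nu/5}$.

Choosing the better of these two actions at each node earns, in expectation,
$$
\frac T2+\frac12\sum_I\mathbb E|Z_I|\ge\frac T2+\sqrt{A^dT/40}.
$$
Finally, $AM=A^d\cdot A^d$ in the adaptive case and $AM=A^d\cdot A$ in the oblivious case. Taking the larger of the two lower bounds gives $R^{\rm ad}\ge cF(A^d)$ and $R^{\rm ob}\ge cF(A)$. ∎
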